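# Learning Bounded Unions of Noetherian Closed Set Systems with Sharp Ordinal Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a procedure that learns, from positive data, the unions of at most $k$ members of any recursive Noetherian closed set system. It needs neither compactness nor an algorithm for characteristic sets. If the system has mind change bound $\omega^\gamma$, then the procedure has mind change bound $\omega^{\gamma\otimes k}$, where $\otimes$ is the natural product. This is best possible for every $\gamma$ and $k$. For unions of at most $k$ polynomial ideals in $n$ variables, the least bound is $\omega^{nk}$ over any computable field and $\omega^{(n+1)k}$ over the integers.

## 1 Introduction

This paper is concerned with learning the class $\cup^{\le k}\mathcal L$ of unions of at most $k$ members of a Noetherian closed set system $\mathcal L$. All learning is from positive data, and the definitions are given in §2. In [7], de Brecht et al. showed that a closed set system is Noetherian exactly when it has finite elasticity. Wright's theorem [18, 14] then implies that $\cup^{\le k}\mathcal L$ is learnable. In [11, Theorem 3.1], Kameda, Tokunaga and Yamamoto gave a concrete procedure under two assumptions: that $\cup^{\le k}\mathcal L$ is compact, and that a characteristic set of a closed set in $\cup^{\le k}\mathcal L$ can be computed from its generators. Their theorem does not bound the number of mind changes.

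Ordinal bounds on mind changes were introduced by Freivalds and Smith [9]. The optimal bound is $\omega^k$ for unions of at most $k$ pattern languages (Jain and Sharma [10]), and $\omega^n$ for single ideals of $\mathbb Q[x_1,\dots,x_n]$ (Stephan and Ventsov [16]). General conditions for the existence of a bound appear in [4], and de Brecht and Yamamoto [8] obtained bounds from closure operators and well-partial-orders. In [2], Akama asked how much operations such as union increase the order type of a class of finite elasticity, and gave upper bounds in terms of Ramsey numbers. Our aim is to remove both assumptions of [11] and to determine how much harder $\cup^{\le k}\mathcal L$ can be to learn than $\mathcal L$.

The combinatorial tool comes from ordinal Ramsey theory. Natural products bound the heights of transitive relations covered by well-founded ones, by Blass and Gurevich [5]. Causey and Doebele [6] determined the ranks of monochromatic subtrees of well-founded trees, and Le Houérou and Patey [13] obtained the exponent $nk$, up to an additive constant, for $\omega^n$-large sets. The exponent in our Lemma 3.2 belongs to this line of work. We prove that lemma in full because a learner needs a computable rank, and because we need a specific coefficient. Its proof uses the grouping method of Patey, Kołodziejczyk and Yokoyama [15, 12].

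The paper is arranged as follows. In §2, we collect definitions and two elementary lemmas. In §3, we give the procedures and the main theorem, which says the following about systems $\mathcal L$ with mind change bound $\omega^\gamma\cdot d$.

(i) The class $\cup^{\le k}\mathcal L$ is always learnable with bound $\omega^{\gamma\otimes k}\cdot(1+k+\dots+k^{d-1})$.

(ii) For some such $\mathcal L$, no learner has a bound below $\omega^{\gamma\otimes k}\cdot\lceil k^{(d-3)/4}\rceil$.

The two bounds coincide for $d=1$. For $d\ge2$ they differ only in the finite coefficient. In §4, we find the exact bound for polynomial ideals. In §5, we construct the systems for (ii).

## 2 Preliminaries

### 2.1 Inferability from Positive Data

Languages are subsets of a nonempty decidable set $U$ with a computable enumeration $u_1,u_2,\dots$. A *positive presentation* of $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The symbol $\#$ is a pause. An *inference algorithm* $M$ outputs a hypothesis $M(\pi)$ for each finite initial segment $\pi$, including the empty sequence $\epsilon$. It *identifies* a class if, on every presentation of every member $L$, its outputs converge to a hypothesis denoting $L$. It is *consistent* if each hypothesis denotes a language containing the data received so far. A *characteristic set* of $L$ in a class is a finite $S\subseteq L$ such that every member containing $S$ contains $L$.

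We say that $M$ has *mind change bound* $\alpha$ if there is a computable map $\kappa$ from initial segments to ordinals $\le\alpha$ that never increases along a presentation and strictly decreases whenever the hypothesis changes. A class has bound $\alpha$ if some algorithm identifies it with this bound.

To represent ordinals, fix a nonempty recursive well-ordering $W$. We use Cantor normal forms whose exponents are again Cantor normal forms, with exponents in $W$. Comparison, sum, product and the natural sum $\oplus$ are then computable. The choice of $W$ is arbitrary, and $W$ embeds computably in this system by $w\mapsto\omega^{\omega^w}$.

The natural sum adds Cantor normal forms coefficientwise. It is strictly increasing in each argument, and a finite natural sum of ordinals below $\omega^\delta$ is below $\omega^\delta$. We write $\gamma\otimes k$ for the natural sum of $k$ copies of $\gamma$.

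The following is the usual adversary argument (cf. [4]).

**Lemma 2.1.** *Suppose that a class contains languages $V_\xi$ $(\xi\le\lambda)$ with $V_\xi\subsetneq V_\eta$ whenever $\eta<\xi$. Then every mind change bound for the class is at least $\lambda$, whatever hypothesis space is used.*

*Proof.* Let $M$ identify the class with counter $\kappa$. We show by induction on $\xi$ that $\kappa(\pi)\ge\xi$ whenever $\pi$ is a sequence over $V_\xi\cup\{\#\}$ and $M(\pi)$ denotes $V_\xi$. For $\eta<\xi$, extend $\pi$ to a presentation of $V_\eta$. On some longer segment $\pi'$ the hypothesis denotes $V_\eta$, so $\kappa(\pi)>\kappa(\pi')\ge\eta$. This completes the induction. Now apply the statement to a long enough segment of a presentation of $V_\lambda$. ∎

### 2.2 Closed Set Systems

A *closure operator* on $U$ is a monotone idempotent map $C:2^U\to2^U$ with $X\subseteq C(X)$ for all $X$. Its fixed points form a *closed set system* $\mathcal L$. The system is *recursive* if $x\in C(F)$ is decidable for finite $F$. It is *Noetherian* if it has no infinite strictly ascending chain. The class $\cup^{\le k}\mathcal L$ is *compact* if a closed set covered by at most $k$ closed sets always lies in one of them.

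A *tree* is a set of finite sequences over $U$ that contains $\epsilon$ and is closed under prefixes. A *rank* on a tree $T$ is an ordinal-valued map $r$ such that $r(\sigma x)<r(\sigma)$ whenever $\sigma x\in T$. Its *value* is $r(\epsilon)$.

For a sequence $\sigma$, let $C(\sigma)$ be the closure of its set of entries. We call $x_1\dots x_n$ *independent* if $x_j\notin C(x_1\dots x_{j-1})$ for every $j$. The independent sequences form a tree $T(C)$, which is decidable when $\mathcal L$ is recursive.

**Lemma 2.2.** *Let $\mathcal L$ be a recursive closed set system.*

(1) *$\mathcal L$ is Noetherian if and only if $T(C)$ has a computable rank for a suitable $W$.*

(2) *A Noetherian $\mathcal L$ has mind change bound $\alpha$ if and only if $T(C)$ has a computable rank of value at most $\alpha$.*

*Proof.* (1) An infinite independent sequence generates a strictly ascending chain. Conversely, choosing a new element from each member of such a chain gives an infinite independent sequence. A tree with a rank has no infinite branch. If $T(C)$ has no infinite branch, its Kleene–Brouwer ordering is a recursive well-ordering in which extensions precede their prefixes. We take this ordering as $W$.

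(2) Given a rank, keep an independent sequence, append each datum outside its closure, and conjecture that closure. This identifies $\mathcal L$, with the rank as counter.

Conversely, let $M$ identify $\mathcal L$ with counter $\kappa$. For $\sigma\in T(C)$ we compute a sequence $\pi_\sigma$ over $C(\sigma)\cup\{\#\}$, starting from $\pi_\epsilon=\epsilon$. If $\sigma x\in T(C)$, search for an extension $\pi_{\sigma x}$ of $\pi_\sigma$ over $C(\sigma x)\cup\{\#\}$ with $M(\pi_{\sigma x})\ne M(\pi_\sigma)$. One exists, because $\pi_\sigma$ extends to presentations of both of the distinct languages $C(\sigma)$ and $C(\sigma x)$. Then $\sigma\mapsto\kappa(\pi_\sigma)$ is the required rank. ∎

## 3 Main Result

Let $\mathcal L$ be a recursive Noetherian closed set system with operator $C$, and let $k\ge2$. We use the closure operator associated with the class to be learned, as in [8]:
$$D(S)=\bigcap\{V\in\cup^{\le k}\mathcal L\mid S\subseteq V\}.$$
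A *$k$-partition* of $S$ is a tuple $(F_1,\dots,F_k)$ of disjoint, possibly empty sets with union $S$. As a hypothesis it denotes $C(F_1)\cup\dots\cup C(F_k)$. If $S\subseteq L_1\cup\dots\cup L_k$ with each $L_c$ closed, then some $k$-partition satisfies $C(F_c)\subseteq L_c$ for all $c$. Hence
$$D(S)=\bigcap_{(F_1,\dots,F_k)}\bigl(C(F_1)\cup\dots\cup C(F_k)\bigr),\tag{3.1}$$
where the intersection runs over the $k$-partitions of $S$. In particular, $x\in D(S)$ is decidable for finite $S$. A finite set $S$ is a characteristic set of $V$ in $\cup^{\le k}\mathcal L$ exactly when $D(S)=V$.

**Procedure 1:** Learning a characteristic set;
**Input:** a positive presentation $f_1,f_2,\dots$ of $V\in\cup^{\le k}\mathcal L$;
**Output:** finite sequences $\sigma$, each denoting $D(\sigma)$;
**begin**
1. put $\sigma=\epsilon$ and output $\sigma$;
2. **for** $n=1,2,\dots$ **do begin**
3. &emsp;**if** $f_n\ne\#$ and $f_n\notin D(\sigma)$ **then** append $f_n$ to $\sigma$;
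4. &emsp;output $\sigma$;
5. **end**;

**end.**

An intermediate hypothesis $D(\sigma)$ need not belong to $\cup^{\le k}\mathcal L$. The next procedure outputs $k$ generating sets instead. A $k$-partition of the entries of $\sigma$ is *refuted at time $n$* if its language contains an element of $\{u_1,\dots,u_n\}\setminus D(\sigma)$.

**Procedure 2:** Learning $\cup^{\le k}\mathcal L$ by generators;
**Input:** a positive presentation $f_1,f_2,\dots$ of $V\in\cup^{\le k}\mathcal L$;
**Output:** $k$-tuples of finite sets;
**begin**
1. **for** $n=0,1,\dots$ **do begin**
2. &emsp;let $\sigma$ be the output of Procedure 1 after $n$ inputs;
3. &emsp;list the $k^{|\sigma|}$ $k$-partitions of its entries, in an order depending only on $\sigma$;
4. &emsp;output the first one not refuted at time $n$, or the last one if all are refuted;
5. **end**;

**end.**

Put $e_k(d)=1+k+\dots+k^{d-1}$ and $e_k(0)=0$. We can now state the main theorem.

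**Theorem 3.1.** *Let $k\ge2$ and $d\ge1$ be integers.*

(1) *For every recursive Noetherian closed set system $\mathcal L$, Procedures 1 and 2 are consistent and identify $\cup^{\le k}\mathcal L$. Procedure 1 converges to a characteristic set of the target.*

(2) *If $\mathcal L$ has mind change bound $\omega^\gamma\cdot d$, then Procedure 1 has mind change bound*
$$\omega^{\gamma\otimes k}\cdot e_k(d).$$
*Procedure 2 has the same bound if $\gamma\ge1$, and a finite bound depending only on $k$ and $d$ if $\gamma=0$.*

(3) *For every recursive ordinal $\gamma$, there is a recursive Noetherian closed set system $\mathcal L$ with mind change bound $\omega^\gamma\cdot d$ such that every mind change bound for $\cup^{\le k}\mathcal L$ is at least*
$$\omega^{\gamma\otimes k}\cdot\lceil k^{(d-3)/4}\rceil .$$

Parts (1) and (2) rest on two lemmas. Part (3) is proved in §5.

A *coloring* of a finite sequence gives each pair of positions $i<j$ a color $\chi(i,j)\in\{1,\dots,k\}$. A subsequence is *$c$-homogeneous* if all its pairs have color $c$. It is *end-homogeneous* if, on its pairs, $\chi(i,j)$ depends only on $j$. Subsequences of length at most one are homogeneous in every color. For trees $T,T_1,\dots,T_k$ we define two further trees.

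- $P(T_1,\dots,T_k)$ consists of the sequences that have a coloring in which, for each $c$, all $c$-homogeneous subsequences lie in $T_c$.
- $Q(T)$ consists of the sequences that have a coloring in which all end-homogeneous subsequences lie in $T$.

A coloring that witnesses membership in $Q(T)$ also witnesses membership in $P(T,\dots,T)$. The first lemma uses the coloring behind Wright's theorem (cf. [18, 2]).

**Lemma 3.1.** $T(D)\subseteq Q(T(C))$.

*Proof.* Let $x_1\dots x_n\in T(D)$. By (3.1), for each $j$ there is a $k$-partition $(F^j_1,\dots,F^j_k)$ of $\{x_1,\dots,x_{j-1}\}$ with $x_j\notin C(F^j_c)$ for all $c$. Put $\chi(i,j)=c$ if $x_i\in F^j_c$. In an end-homogeneous subsequence, the predecessors of an entry $x_j$ all lie in one set $F^j_c$. Thus $x_j$ is outside their closure. ∎

Let $\mathrm{Ram}(a_1,\dots,a_k)$ be the least $N$ such that every coloring of $N$ positions has, for some $c$, a $c$-homogeneous set of size $a_c$.

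**Lemma 3.2.** *For $1\le c\le k$, let $T_c$ be a tree with a rank $r_c$ of value at most $\omega^{\gamma_c}\cdot d_c$, where $1\le d_c<\omega$. Put $\delta=\gamma_1\oplus\dots\oplus\gamma_k$.*

(1) *$P(T_1,\dots,T_k)$ has a rank of value $\omega^\delta\cdot m$, where $m=\mathrm{Ram}(d_1+1,\dots,d_k+1)-1$.*

(2) *If $(T_c,r_c,\gamma_c,d_c)=(T,r,\gamma,d)$ for all $c$, then $Q(T)$ has a rank of value $\omega^\delta\cdot m$, where $m=e_k(d)$.*

*If the given trees are decidable and their ranks are computable, then the new ranks are computable, uniformly in these data.*

*Proof.* We use induction on $\delta$. We assume (1) for all smaller values of $\delta$ and prove (1) and (2) together, with the respective values of $m$. After raising the values at the roots, we may assume that $r_c(\epsilon)=\omega^{\gamma_c}\cdot d_c$.

*Step 1: trees of smaller rank.* For $\tau\in T_c$ write
$$r_c(\tau)=\omega^{\gamma_c}\cdot q_c(\tau)+s_c(\tau),\qquad 0\le q_c(\tau)\le d_c,\quad s_c(\tau)<\omega^{\gamma_c}.$$
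The integer $q_c$ does not increase under extension. Hence
$$T_c^\tau=\{\upsilon\mid \tau\upsilon\in T_c,\ q_c(\tau\upsilon)=q_c(\tau)\}$$
is a tree, and $\upsilon\mapsto s_c(\tau\upsilon)$ is a rank on it. Let $P_{c,\tau}$ be $P(T_1,\dots,T_k)$ with its $c$-th argument replaced by $T_c^\tau$.

If $s_c(\tau)=0$, then $T_c^\tau=P_{c,\tau}=\{\epsilon\}$, and we give $P_{c,\tau}$ the rank $0$. Otherwise the normal form of $s_c(\tau)$ supplies $\gamma'<\gamma_c$ and a finite $d'$ with $s_c(\tau)\le\omega^{\gamma'}\cdot d'$, and the induction hypothesis applies. In both cases we obtain a rank $r_{c,\tau}$ on $P_{c,\tau}$ of value less than $\omega^\delta$.

*Step 2: finite mixtures.* For a finite sequence $\pi$, let $H_\pi$ be the set of sequences $\upsilon$ that can be partitioned into $k^{|\pi|+m}$ possibly empty subsequences $\upsilon_i$, each lying in some $P_{c_i,\tau_i}$, where $\tau_i\in T_{c_i}$ is a subsequence of $\pi$. For $\upsilon\in H_\pi$ put
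$$\rho_\pi(\upsilon)=\max\ \bigoplus_i r_{c_i,\tau_i}(\upsilon_i).$$
The maximum runs over the finitely many choices of the partition and of the pairs $(c_i,\tau_i)$. Thus $\rho_\pi(\upsilon)<\omega^\delta$.

If $\upsilon x\in H_\pi$, take a maximizing choice for $\upsilon x$ and delete the last entry. This gives a choice for $\upsilon$ with a strictly larger natural sum. Hence $H_\pi$ is a tree and $\rho_\pi$ is a rank on it. Since $s_c(\epsilon)=0$ for all $c$, we have $\rho_\epsilon(\epsilon)=0$.

*Step 3: blocks.* Let $\sigma$ belong to $P(T_1,\dots,T_k)$ in case (1), or to $Q(T)$ in case (2). Cut $\sigma$ into blocks from left to right. Given $\pi_i=B_1\cdots B_{i-1}$, let $B_i$ be the shortest prefix of the remainder that is not in $H_{\pi_i}$, if there is one. This yields
$$\sigma=B_1\cdots B_j\,\upsilon,\qquad \upsilon\in H_{\pi_{j+1}}.$$

**Claim.** $j\le m$.

Suppose that $j\ge m+1$, and fix a witnessing coloring $\chi$ of $\sigma$. We choose nonempty subsequences $B_i'$ of $B_i$ for $i=m+1,m,\dots,1$, in that order. Classify the positions of $B_i$ by their colors to all positions of $\pi_i$ and to the first positions of $B'_{i+1},\dots,B'_{m+1}$. There are at most $k^{|\pi_i|+m}$ classes. Since $B_i\notin H_{\pi_i}$, some class lies in no $P_{c,\tau}$ with $\tau\in T_c$ a subsequence of $\pi_i$. Take this class as $B_i'$. It is nonempty because every tree contains $\epsilon$.

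For $i<l$ and positions $a\in B_i'$, $b\in B_l'$, we have
$$\chi(a,b)=\chi(a,\min B_l')=\chi(\min B_i',\min B_l').$$
Call this color $\bar\chi(i,l)$. The restriction of $\chi$ to $B_i'$ witnesses membership in $P(T_1,\dots,T_k)$, but not in any of the above trees $P_{c,\tau}$. The failure can occur only in color $c$. Therefore:

(†) For each $c$ and each subsequence $\tau\in T_c$ of $\pi_i$, some $c$-homogeneous subsequence $\theta$ of $B_i'$ is not in $T_c^\tau$. If $\tau\theta\in T_c$, then $q_c(\tau\theta)<q_c(\tau)$.

In case (1), the definition of $m$ gives a color $c$ and $d_c+1$ indices that are $c$-homogeneous for $\bar\chi$. Start with $\tau=\epsilon$ and visit these indices in increasing order, each time appending the sequence $\theta$ given by (†). The sequence $\tau$ stays $c$-homogeneous, so it stays in $T_c$. Thus $q_c$ decreases $d_c+1$ times, which is impossible.

In case (2), observe that every coloring of $e_k(d)+1$ positions has an end-homogeneous set of size $d+1$. This is clear for $d=0$. For $d\ge1$, the last position has $k\,e_k(d-1)+1$ predecessors. At least $e_k(d-1)+1$ of them are joined to it in one color, and induction applies to these.

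So there are indices $i_0<\dots<i_d$ and colors $c_0,\dots,c_d$ with $\bar\chi(i_a,i_b)=c_b$ for $a<b$. Start with $\tau=\epsilon$. For $b=0,\dots,d$, append the $c_b$-homogeneous subsequence of $B'_{i_b}$ given by (†). Each new position is joined to all earlier chosen positions in color $c_b$. Hence $\tau$ stays end-homogeneous, so it stays in $T$. The common function $q_1=\dots=q_k$ then decreases $d+1$ times, which is again impossible. The Claim follows.

Now assign to $\sigma$ the ordinal
$$\omega^\delta\cdot(m-j)+\rho_{\pi_{j+1}}(\upsilon).$$
Appending an entry either lowers the second term or completes a block and raises $j$. The second term is always below $\omega^\delta$, so the ordinal decreases in both cases. At $\sigma=\epsilon$ it equals $\omega^\delta\cdot m$.

It remains to check computability. A finite sequence has finitely many colorings and partitions, so all the trees above are uniformly decidable. Evaluating the new rank at $\sigma$ requires finitely many values of ranks $r_{c,\tau}$. Each of these is either $0$ or is given by the same construction, applied to computed data with a smaller $\delta$. This recursion terminates by induction on $\delta$. ∎

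*Proof of Theorem 3.1 (1) and (2).* By Lemma 2.2, $T(C)$ has a computable rank of value at most $\omega^\gamma\cdot d$ for some $\gamma$ and $d$. In (2) we use the given $\gamma$ and $d$. By Lemmas 3.1 and 3.2, $T(D)$ has a computable rank $\rho$ of value $\omega^{\gamma\otimes k}\cdot e_k(d)$.

The sequence $\sigma$ of Procedure 1 always lies in $T(D)$. So it changes only finitely often, and $\rho(\sigma)$ is a mind change counter. Every datum received lies in the current $D(\sigma)$, and $D(\sigma)\subseteq V$. Hence the final $\sigma$ satisfies $D(\sigma)=V$. This proves the assertions about Procedure 1.

Procedure 2 is consistent by (3.1). Once $\sigma$ is final, every $k$-partition denotes a superset of $V$. A partition that follows the components of $V$ denotes $V$ itself, and it is never refuted. Every partition that denotes a proper superset is eventually refuted. Thus Procedure 2 converges to the first correct partition.

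To count its mind changes, write $\rho(\sigma)=\lambda+b$, where $b$ is finite and $\lambda$ is zero or a limit ordinal. Put $\ell=|\sigma|$, and let $i\in\{1,\dots,k^\ell\}$ be the place of the current output in the list. We use the counter
$$\kappa=\lambda+(k^\ell-i)+\sum_{j=1}^{b}k^{\ell+j}.$$
While $\sigma$ is fixed, $i$ never decreases, and each mind change raises it. Suppose that $\sigma$ is extended and that the new rank is $\lambda'+b'$. If $\lambda'<\lambda$, the new counter is below $\lambda$. Otherwise $\lambda'=\lambda$ and $b'\le b-1$, so the new finite part is at most
$$k^{\ell+1}-1+\sum_{j=2}^{b}k^{\ell+j}<\sum_{j=1}^{b}k^{\ell+j}.$$
Thus $\kappa$ is a valid counter. Initially $\ell=0$ and $i=1$. If $\gamma\ge1$, then initially $b=0$, so $\kappa$ starts at $\omega^{\gamma\otimes k}\cdot e_k(d)$. If $\gamma=0$, it starts at $k+k^2+\dots+k^{e_k(d)}$. ∎

*Remark 3.1.* The procedures use only membership tests $x\in C(F)$ and do not need to know $\gamma$ or $d$. Procedure 1 stores nothing but its current hypothesis, and changes it only when a datum contradicts it.

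*Remark 3.2.* The computability assumption of [11] can fail for a recursive Noetherian system. Let $U$ consist of symbols $a_e,b_e,c_{e,t}$ for $e,t\in\mathbb N$. Take as closed sets $\emptyset$, $U$, the singletons $\{a_e\}$ and $\{b_e\}$, and
$$L_e=\{a_e,b_e\}\cup\{c_{e,t}\mid\text{machine $e$ halts in exactly $t$ steps}\}.$$
A characteristic set of $L_e=C(\{a_e,b_e\})$ in $\cup^{\le2}\mathcal L$ contains a symbol $c_{e,t}$ if and only if machine $e$ halts.

## 4 Learning Bounded Unions of Polynomial Ideals

Let $A$ be $\mathbb Z$ or $K[x_1]$, where $K$ is a computable field. For $n\ge1$ put $R=A[x_2,\dots,x_n]$, and let $\mathcal I$ be the class of ideals of $R$. It is a Noetherian closed set system with operator $F\mapsto\langle F\rangle$.

Fix a monomial order on the monomials $x^e$, $e\in\mathbb N^{n-1}$. We use the following facts [1, Chapter 4]. Given a finite $F\subseteq R$, membership in $\langle F\rangle$ is decidable. One can also compute a *strong Gröbner basis*: a finite $G\subseteq\langle F\rangle\setminus\{0\}$ such that the leading term of each nonzero element of $\langle F\rangle$, coefficient included, is divisible by the leading term of some $g\in G$.

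For $K=\mathbb Q$ the next lemma is due to Stephan and Ventsov [16]. We include a proof that covers all our rings. It counts the standard pairs of [17].

**Lemma 4.1.** *$\mathcal I$ has mind change bound $\omega^n$.*

*Proof.* For nonzero $a\in A$, let $\phi(a)$ be $|a|$ or $\deg a$, according to the choice of $A$. For an ideal $I$, let $E(I)\subseteq\mathbb N^n$ consist of the pairs $(\ell,e)$ such that some element of $I$ has leading term $ax^e$ with $\phi(a)\le\ell$. This set is upward closed, and a strong Gröbner basis supplies finitely many generators for it.

Suppose that $I\subsetneq I'$. Choose $f\in I'\setminus I$ with least leading monomial $x^e$. The leading coefficients of the elements of $I$ and $I'$ with leading monomial $x^e$, together with $0$, form ideals $J\subseteq J'$ of $A$. The leading coefficient of $f$ is not in $J$, since otherwise we could cancel it. So $J\ne J'$. If $a$ generates $J'$, then every nonzero element of $J$ has $\phi$-value larger than $\phi(a)$. Hence $(\phi(a),e)\in E(I')\setminus E(I)$, and $E(I)\subsetneq E(I')$.

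A *flat* of dimension $j$ is a subset of $\mathbb N^n$ obtained by fixing $n-j$ coordinates. For an upward closed $E$, let $b_j(E)$ be the number of $j$-dimensional flats that are maximal among the flats disjoint from $E$. Suppose that all coordinates of the generators of $E$ are at most $b$. In a flat disjoint from $E$, a fixed coordinate of value at least $b$ can be freed without meeting $E$. Hence $b_j(E)$ is finite and computable. Put
$$\rho(E)=\omega^n\cdot b_n(E)+\dots+\omega\cdot b_1(E)+b_0(E).$$
Then $\rho(\emptyset)=\omega^n$, and $\rho(E)<\omega^n$ otherwise.

Let $E\subsetneq E'$, and let $j$ be the largest dimension of a flat that misses $E$ but meets $E'$. In dimensions above $j$, the same flats miss both sets. So $b_i(E')=b_i(E)$ for $i>j$, and every maximal $j$-dimensional flat for $E'$ is maximal for $E$. A $j$-dimensional flat that misses $E$ but meets $E'$ is also maximal for $E$. Thus $b_j(E')<b_j(E)$, and $\rho(E')<\rho(E)$.

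It follows that $\sigma\mapsto\rho(E(\langle\sigma\rangle))$ is a computable rank on the independent sequences, and Lemma 2.2 applies. ∎

**Lemma 4.2.** *Every mind change bound for $\cup^{\le k}\mathcal I$ is at least $\omega^{nk}$.*

*Proof.* Choose pairwise non-associate primes $p_1,\dots,p_k$ of $A$, and order $\mathbb N^n$ lexicographically. For $f\ne0$, let $v_c(f)$ be the least pair $(\operatorname{ord}_{p_c}a,e)$ over the terms $ax^e$ of $f$. Put $v_c(0)=\infty$. The function $v_c$ does not decrease under multiplication by a variable or by an element of $A$, and $v_c(f+g)\ge\min(v_c(f),v_c(g))$. So the sets $\{v_c\ge\zeta\}$ and $\{v_c>\zeta\}$ are ideals for every $\zeta\in\mathbb N^n$.

Order $(\mathbb N^n)^k$ lexicographically, in type $\omega^{nk}$, and put $v=(v_1,\dots,v_k)$. For $\xi=(\xi_1,\dots,\xi_k)$, the set
$$V_\xi=\{f\mid v(f)>\xi\}=\bigcup_{c=1}^k\{f\mid v_j(f)\ge\xi_j\text{ for all }j<c,\ \ v_c(f)>\xi_c\}$$
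is a union of $k$ ideals.

Every $\xi$ is a value of $v$. Indeed, write $\xi_c=(m_c,e_c)$ and put $g=\prod_cp_c^{m_c+1}$. In $f=\sum_c(g/p_c)\,x^{e_c}$, the coefficient of $x^{e_c}$ has $p_c$-order exactly $m_c$, and all other coefficients have larger $p_c$-order. Hence $v(f)=\xi$.

The sets $V_\xi$ therefore decrease strictly, and all of them properly contain $\{0\}$. Add $\{0\}$ as the last member and apply Lemma 2.1. ∎

Combining these lemmas with Theorem 3.1 (2) for $\gamma=n$ and $d=1$, and renumbering the variables over $\mathbb Z$, we obtain the following.

**Theorem 4.1.** *The least mind change bound for unions of at most $k$ ideals is $\omega^{nk}$ in $K[x_1,\dots,x_n]$ $(n\ge1)$, and $\omega^{(n+1)k}$ in $\mathbb Z[x_1,\dots,x_n]$ $(n\ge0)$. Procedures 1 and 2 attain these bounds.*

*Remark 4.1.* These classes need not be compact. In $\mathbb F_2[x,y]$ and $\mathbb Z[x]$, respectively,
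$$\langle x,y\rangle=\langle x,y^2\rangle\cup\langle x^2,y\rangle\cup\langle x+y,x^2\rangle,\qquad \langle2,x\rangle=\langle2,x^2\rangle\cup\langle4,x\rangle\cup\langle4,x+2\rangle .$$

*Example 4.1.* Take $R=\mathbb Z$, $k=2$, and a presentation of $\langle2\rangle\cup\langle3\rangle$ that begins $12,8,9,6,10,15$. Procedure 1 keeps all six numbers, and its hypotheses are as follows.

| Datum | $D(\sigma)$ |
|---|---|
| 12 | $\langle12\rangle$ |
| 8 | $\langle8\rangle\cup\langle12\rangle$ |
| 9 | $\langle8\rangle\cup\langle9\rangle\cup\langle12\rangle$ |
| 6 | $\langle6\rangle\cup\langle8\rangle\cup\langle9\rangle$ |
| 10 | $\langle2\rangle\cup\langle9\rangle$ |
| 15 | $\langle2\rangle\cup\langle3\rangle$ |

No later datum is stored.

## 5 Learning Bounded Unions of Lexicographic Systems

We now construct the systems for Theorem 3.1 (3). One construction gives the exponent and another gives the coefficient. Products of well-ordered sets are ordered lexicographically, with the first coordinate most significant. We use the following observation twice: if every set has a least superset in a given family, then taking that superset is a closure operator.

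The first construction colors a pair by the coordinate at which it first differs, in the manner of the canonical colorings of [6].

**Lemma 5.1.** *Let $\gamma\ge1$. There are a recursive well-ordering $Y$ of type $\omega^{\gamma\otimes k}$, a recursive closed set system on $Y$ with operator $C$, and a computable map $r$ from the finite subsets of $Y$ to ordinals, with the following properties.*

(1) *$r(\emptyset)=\omega^\gamma$, and $r(F)<\omega^\gamma$ for $F\ne\emptyset$.*

(2) *$r(F\cup\{y\})<r(F)$ whenever $y\notin C(F)$.*

(3) *For each $t\in Y$, the set $\{y\mid y\ge t\}$ is a union of $k$ closed sets $A^1_t,\dots,A^k_t$.*

*Proof.* Write $\gamma=\omega^{\beta_l}+\dots+\omega^{\beta_1}$ with $\beta_l\ge\dots\ge\beta_1$, and put $\nu_i=\omega^{\omega^{\beta_i}}$. Let $Y$ be the product of $k$ copies of $\nu_1$, followed by $k$ copies of $\nu_2$, and so on. Its elements are words of length $kl$, and its order type is $\nu_l^k\cdots\nu_1^k=\omega^{\gamma\otimes k}$.

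Let $1\le c\le k$, and let $u$ be a prefix of an element of $Y$. Define $A^c_u$ to be the set of $y\in Y$ such that either $u$ is a prefix of $y$, or the first position $p$ at which they differ satisfies $p\equiv c\pmod k$ and $y_p>u_p$. Then $\{y\mid y\ge t\}=\bigcup_cA^c_t$.

For nonempty $F\subseteq Y$, let $u^c(F)$ be the longest prefix $u$ of $\min F$ with $F\subseteq A^c_u$. It exists because $A^c_\epsilon=Y$.

**Claim.** *Let $u=u^c(F)$ and $F\subseteq A^c_v$. Then either* (a) *$v$ is a prefix of $u$, or* (b) *$u$ and $v$ first differ at a position $p\equiv c\pmod k$, and $v_p<u_p$.*

Put $t=\min F$. If $v$ is a prefix of $t$, then (a) holds by the choice of $u$. Otherwise $t$ and $v$ first differ at some $p\equiv c\pmod k$, with $t_p>v_p$. Let $w=t_1\dots t_p$, and let $y\in F$. If $y$ agrees with $t$ before position $p$, then $y_p\ge t_p$, so $y\in A^c_w$. If not, its first difference from $w$ is also its first difference from $v$, and again $y\in A_w^c$. Thus $F\subseteq A^c_w$. So $w$ is a prefix of $u$, and (b) holds. This proves the Claim.

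In both cases $A^c_u\subseteq A^c_v$. Hence $C_c(F)=A^c_{u^c(F)}$, together with $C_c(\emptyset)=\emptyset$, defines a closure operator. So does $C(F)=\bigcap_cC_c(F)$. This system is recursive, and every $A^c_u$ is closed in it. This gives (3).

To a prefix $u$ and a color $c$, associate the tuple
$$(u_c,u_{k+c},\dots,u_{(l-1)k+c},|u|)\in\nu_1\times\dots\times\nu_l\times\{0,\dots,kl\},$$
where missing letters are read as $0$. This product has order type $(kl+1)\cdot\nu_l\cdots\nu_1=\omega^\gamma$. Let $r_c(F)<\omega^\gamma$ be the position of the tuple of $u^c(F)$. It is computable by ordinal sums and products.

In both cases of the Claim, the tuple of $v$ is smaller than that of $u$ unless $v=u$. Taking $v=u^c(F\cup\{y\})$ shows that $r_c(F\cup\{y\})\le r_c(F)$, with strict inequality if $y\notin C_c(F)$. Put $r(F)=r_1(F)\oplus\dots\oplus r_k(F)$ for $F\ne\emptyset$, and $r(\emptyset)=\omega^\gamma$. Then (1) and (2) hold. ∎

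The second construction is an Erdős-type random coloring. Alon et al. [3] used a random construction for the related threshold dimension of unions.

**Lemma 5.2.** *Let $N=\lceil k^{(d-3)/4}\rceil$ and $X=\{1,\dots,N\}$. There is a closed set system on $X$ with the following properties.*

(1) *The empty set and all singletons are closed, and every chain has at most $d+1$ members.*

(2) *Each set $\{x,\dots,N\}$ is a union of $k$ closed sets $E^1_x,\dots,E^k_x$, all of which contain $x$.*

*Proof.* If $d\le3$, then $N=1$ and $\{\emptyset,X\}$ works. Let $d\ge4$ and $s=\lfloor d/2\rfloor$, so that $s\ge2$ and $N\le2k^{(s-1)/2}$.

Color the pairs of $X$ independently and uniformly with $k$ colors. Call a $2s$-element set *bad* if each of its $s$ smaller elements is joined to the $s$ larger ones in a single color, which may depend on the element. The expected number of bad sets is
$$\binom N{2s}k^{-s(s-1)}\le\frac{2^{2s}}{(2s)!}<1.$$
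Fix a coloring $\chi$ with no bad set, and put $E^c_x=\{x\}\cup\{y>x\mid\chi(x,y)=c\}$. Let the closed sets be $\emptyset$, $X$, and all intersections of the sets $E^c_x$. Then (2) holds, and $E^c_x\cap E^{c'}_x=\{x\}$ for $c\ne c'$.

Suppose that $G_0\subsetneq\dots\subsetneq G_{2s+1}$ are closed, and pick $y_j\in G_j\setminus G_{j-1}$. For $s+1\le j\le2s+1$, choose a set $E^{c_j}_{x_j}$ that contains $G_{j-1}$ but not $y_j$. These $s+1$ sets are distinct, and all contain $y_1,\dots,y_s$. Since $s\ge2$, the points $x_j$ are distinct too. Each is at most $\min(y_1,\dots,y_s)$, so at least $s$ of them are strictly smaller. Any $s$ such points form a bad set together with $y_1,\dots,y_s$, a contradiction. Hence chains have at most $2s+1\le d+1$ members. ∎

*Proof of Theorem 3.1 (3).* Let $C'$ be the operator of Lemma 5.2. For a closed $G\subseteq X$, let $h(G)$ be the largest number of strict inclusions in an ascending chain starting at $G$. Then $h(\emptyset)\le d$, and $h(G)\le d-1$ for $G\ne\emptyset$.

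If $\gamma=0$, take this finite system. The map $\sigma\mapsto h(C'(\sigma))$ is a rank of value at most $d$. The $N+1$ final segments of $X$, including the empty one, give the lower bound $N$ by Lemma 2.1.

Now let $\gamma\ge1$, and take $Y,C,r$ from Lemma 5.1. For a nonempty closed $G\subseteq X$ and a closed $B\subseteq Y$, put
$$Z(G,B)=\bigl(\{\min G\}\times B\bigr)\cup\bigl((G\setminus\{\min G\})\times Y\bigr).$$
Let $\mathcal L$ consist of these subsets of $X\times Y$ and the empty set.

Given a nonempty $F\subseteq X\times Y$, let $G$ be the $C'$-closure of its projection to $X$. Put $x=\min G$ and $F_x=\{y\mid(x,y)\in F\}$. Then $Z(G,C(F_x))$ contains $F$, and it is the least member of $\mathcal L$ that does. Indeed, if $F\subseteq Z(G',B')$, then $G\subseteq G'$. Either $\min G'<x$, in which case $G\times Y\subseteq Z(G',B')$, or $\min G'=x$, in which case $C(F_x)\subseteq B'$. Thus $\mathcal L$ is a recursive closed set system.

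For finite nonempty $F$ put
$$\hat r(F)=(\omega^\gamma+1)\cdot h(G)+r(F_x),$$
and put $\hat r(\emptyset)=\omega^\gamma\cdot d$. If $F$ is a singleton, then so are $G$ and $F_x$. Hence
$$\hat r(F)<(\omega^\gamma+1)\cdot(d-1)+\omega^\gamma=\omega^\gamma\cdot d.$$

Now add to a nonempty $F$ a point outside its closure. If $G$ grows, then $h(G)$ decreases, and so does $\hat r$, because $r\le\omega^\gamma$. Otherwise the point is $(x,y)$ with $y\notin C(F_x)$, and $r(F_x)$ decreases. So $\hat r$ gives a computable rank on the independent sequences. By Lemma 2.2, $\mathcal L$ is Noetherian and has mind change bound $\omega^\gamma\cdot d$.

Finally, $X\times Y$ has order type $\omega^{\gamma\otimes k}\cdot N$. Its final segment starting at $(x,t)$ is
$$Z(E^1_x,A^1_t)\cup\dots\cup Z(E^k_x,A^k_t).$$
Lemma 2.1, applied to these segments followed by $\emptyset$, completes the proof. ∎

## 6 Conclusions

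Bounded unions of a recursive Noetherian closed set system can be learned by an explicit procedure that finds a characteristic set in the limit, with no further assumption on the system. Passing to unions of at most $k$ members raises the mind change bound $\omega^\gamma$ to exactly $\omega^{\gamma\otimes k}$ in the worst case. For finite $\gamma\ge1$, polynomial ideals already realize this worst case.

For systems with bound $\omega^\gamma\cdot d$, the worst-case exponent is the same, and the leading coefficient lies between $\lceil k^{(d-3)/4}\rceil$ and $(k^d-1)/(k-1)$. We have not determined this coefficient exactly for $d\ge2$.

## References

1. Adams, W.W., Loustaunau, P.: An Introduction to Gröbner Bases. American Mathematical Society (1994)
2. Akama, Y.: Set Systems: Order Types, Continuous Nondeterministic Deformations, and Quasi-Orders. arXiv:1106.5294 (2011)
3. Alon, N., Beimel, A., Moran, S., Stemmer, U.: Closure Properties for Private Classification and Online Prediction. In: Proc. COLT 2020 (2020)
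4. Ambainis, A., Jain, S., Sharma, A.: Ordinal Mind Change Complexity of Language Identification. Theoretical Computer Science 220, 323–343 (1999)
5. Blass, A., Gurevich, Y.: Program Termination and Well Partial Orderings. ACM Transactions on Computational Logic 9(3) (2008)
6. Causey, R.M., Doebele, C.: A Ramsey Theorem for Pairs in Trees. arXiv:1805.02748 (2018)
7. de Brecht, M., Kobayashi, M., Tokunaga, H., Yamamoto, A.: Inferability of Closed Set Systems from Positive Data. In: JSAI 2006. LNAI, vol. 4384, pp. 265–275. Springer (2007)
8. de Brecht, M., Yamamoto, A.: Mind Change Complexity of Inferring Unbounded Unions of Pattern Languages from Positive Data. In: Proc. ALT 2006. Springer (2006)
9. Freivalds, R., Smith, C.H.: On the Role of Procrastination in Machine Learning. Information and Computation 107, 237–271 (1993)
10. Jain, S., Sharma, A.: Elementary Formal Systems, Intrinsic Complexity, and Procrastination. Information and Computation 132, 65–84 (1997)
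11. Kameda, Y., Tokunaga, H., Yamamoto, A.: Learning Bounded Unions of Noetherian Closed Set Systems Via Characteristic Sets. In: ICGI 2008. LNAI, vol. 5278, pp. 98–110. Springer (2008)
12. Kołodziejczyk, L.A., Yokoyama, K.: Some Upper Bounds on Ordinal-Valued Ramsey Numbers for Colourings of Pairs. arXiv:1807.00616 (2018)
13. Le Houérou, Q., Patey, L.: Partition Theorems for Ketonen–Solovay Largeness: Hardy-like Version. arXiv:2602.08778 (2026)
14. Motoki, T., Shinohara, T., Wright, K.: The Correct Definition of Finite Elasticity: Corrigendum to Identification of Unions. In: Proc. COLT 1991, p. 375 (1991)
15. Patey, L., Yokoyama, K.: The Proof-Theoretic Strength of Ramsey's Theorem for Pairs and Two Colors. Advances in Mathematics 330, 1034–1070 (2018)
16. Stephan, F., Ventsov, Y.: Learning Algebraic Structures from Text. Theoretical Computer Science 268, 221–273 (2001)
17. Sturmfels, B., Trung, N.V., Vogel, W.: Bounds on Degrees of Projective Schemes. Mathematische Annalen 302, 417–432 (1995)
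18. Wright, K.: Identification of Unions of Languages Drawn from an Identifiable Class. In: Proc. COLT 1989. Morgan Kaufmann (1989)
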